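# BLOCK RELAXATION IN INCOHERENT DICTIONARIES: A SHARP THRESHOLD FOR THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The aim of this paper is to find out when the coherence $M$ of a real dictionary controls the speed of block coordinate relaxation for $\ell^1$-penalized least squares, with nothing assumed about the signal $y$. The answer depends on $\kappa=M\|y\|^2/\lambda^2$, where $\lambda$ is the penalty. We take the worst case over unions of $L$ orthonormal bases, signals, and starting points no worse than zero. After $t$ sweeps, the relative error in the objective is geometrically small if $\kappa<1$, of order $\min\{L/t,\,t^{-1/2}\}^3$ if $\kappa=1$, and of order $\min\{1,L/t\}$ for each fixed $\kappa>1$. A rate independent of the dimension and of $L$ therefore exists exactly when $\lambda\ge\sqrt M\|y\|$. The upper bounds also cover cyclic coordinate descent in an arbitrary real dictionary. For two bases and $\kappa<1$, the best contraction factor is shown to be $(\kappa/(2-\kappa))^2$.

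## 1. INTRODUCTION

A signal $y\in\mathbb R^N$ has many representations in a redundant dictionary $\mathbf D=[g_1,\dots,g_K]$ of unit vectors. A standard way to obtain a sparse approximate one [2] is to fix $\lambda>0$ and

$$\text{minimize}\quad F(\alpha):=\tfrac12\|y-\mathbf D\alpha\|^2+\lambda\|\alpha\|_1. \tag{1}$$

When $\mathbf D$ is a union of orthonormal bases, (1) can be solved by the **block coordinate relaxation** of Sardy, Bruce and Tseng [5], which minimizes $F$ over one basis at a time. With one atom per block, this is cyclic coordinate descent for the Lasso [6].

Gribonval and Nielsen [1] end their study of incoherent dictionaries by suggesting that the speed of this method should depend on the coherence $M$. Their own guarantees concern sparse signals, as do those of Donoho and Elad [3] and Fuchs [4]. For arbitrary dictionaries they require

$$\|\alpha\|_0<\tfrac12(1+1/M). \tag{2}$$

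Most signals have no representation satisfying (2), and relaxation is run on them all the same. We therefore ask: *for which penalties $\lambda$ does incoherence make relaxation fast on every signal?*

The available rates do not answer this. Convergence is eventually linear [7, 8], with constants that involve error bounds for the particular matrix or the unknown active atoms. There are general $O(1/t)$ bounds [9, 10], with constants that involve the number of blocks and the size of a level set. Maleki [11] analyzed iterative thresholding through the coherence, but for sparse signals and varying thresholds. The lower bounds of Sun and Ye [12] concern quadratic objectives without a penalty.

We show that there is a phase transition at $\lambda=\sqrt M\|y\|$, and we determine the worst-case rate on both sides of it and at the transition itself. To our knowledge, neither the transition nor the critical exponents $3$ and $3/2$ have been observed before.

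Section 2 fixes the notations and Section 3 states the main results. Section 4 proves the upper bounds for arbitrary dictionaries and relates the transition to (2). Section 5 gives the exact factor for two bases and the lower bounds for unions of $L$ bases.

## 2. NOTATIONS

All spaces are real and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf D=[\mathbf B_1,\dots,\mathbf B_L]$, where each **block** $\mathbf B_l$ has orthonormal columns, and we split $\alpha=(\alpha^1,\dots,\alpha^L)$ accordingly. Blocks may be whole bases or single atoms, so every dictionary has this form. The letter $M$ denotes a positive upper bound for the **coherence** $M(\mathbf D):=\max_{k\ne k'}|\langle g_k,g_{k'}\rangle|$.

A **sweep** performs, for $l=1,\dots,L$ in this order, the update

$$\alpha^l\leftarrow T_\lambda\Big(\mathbf B_l^T\big(y-\sum_{j\ne l}\mathbf B_j\alpha^j\big)\Big),\qquad T_\lambda(u):=\operatorname{sign}(u)(|u|-\lambda)_+ ,$$

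which minimizes $F$ over $\alpha^l$. The iterate after $t$ sweeps is $\alpha_{(t)}$. A vector $\alpha$ is **admissible** if $F(\alpha)\le F(0)$. For $y\neq0$ we put

$$\kappa:=\frac{M\|y\|^2}{\lambda^2},\qquad \mathcal E_t:=\frac{F(\alpha_{(t)})-\min F}{\|y\|^2}.$$

Both are unchanged when $y$, $\lambda$ and $\alpha$ are multiplied by the same positive number.

We denote a minimizer by $\alpha_\star$ and its **residual** by $r_\star:=y-\mathbf D\alpha_\star$. We use two standard facts [8]. Minimizers are characterized by $\mathbf D^Tr_\star\in\lambda\,\partial\|\alpha_\star\|_1$. Moreover, $r_\star$ is the projection of $y$ onto $\mathcal K:=\{r:\|\mathbf D^Tr\|_\infty\le\lambda\}$.

## 3. MAIN RESULTS

Our first result holds for every dictionary and every signal.

**Theorem 1** *Let $\alpha_{(0)}$ be admissible and $t\ge1$.*

1. *If $\kappa<1$, then $\mathcal E_t\le\frac12(1+\gamma)^{-t}$, where*
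$$\gamma:=\max\Big\{\frac{1-\kappa}{4L},\ \frac{(1-\kappa)^2}{8\kappa^2}\Big\}. \tag{3}$$
2. *If $\kappa\le1$, then $\mathcal E_t\le\min\{(60L/t)^3,\ (363/t)^{3/2}\}$.*
3. *For every $\kappa$, we have $\mathcal E_t\le\min\{1/2,\ 2(2+\kappa)L/t\}$.*

The same transition governs uniqueness.

**Corollary 1** *If $\lambda\ge\sqrt M\|y\|$, then (1) has a unique solution, and every admissible $\alpha$ satisfies*

$$F(\alpha)-\min F\ \ge\ \frac12\Big(\frac{\lambda^2}{\|y\|^2}-M\Big)\|\alpha-\alpha_\star\|_1^2 .$$

We will see in Section 5 that uniqueness can fail for every $\kappa>1$.

To discuss sharpness, let $W_t(\kappa,L)$ be the supremum of $\mathcal E_t$ over all dimensions, all unions of $L$ orthonormal bases, all $y,\lambda$ with $M(\mathbf D)\|y\|^2\le\kappa\lambda^2$, and all admissible starting points. Let $W^0_t\le W_t$ be the same supremum restricted to $\alpha_{(0)}=0$.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following hold for $L\ge2$ and $t\ge1$.*

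1. *If $1/2\le\kappa<1$, then $W^0_t(\kappa,L)\ge c(1-\kappa)^3e^{-C\gamma t}$, with $\gamma$ as in (3).*
2. *$W^0_t(1,L)\ge c\min\{(L/t)^3,\ t^{-3/2}\}$.*
3. *If $\kappa>1$ and $\omega:=\min\{\kappa-1,1\}$, then*
$$W_t(\kappa,L)\ge c\,\omega^2\min\{\omega,L/t\},\qquad W^0_t(\kappa,L)\ge c\,\omega^2\min\{t^{-1/2},L/t\}.$$
4. *If $\kappa>4$, then $W^0_L(\kappa,L)$ stays bounded away from zero as $L\to\infty$.*

*All four statements remain true if $M(\mathbf D)$ must be smaller than a prescribed positive number.*

Thus the exponent $\gamma$ has the right order for $1/2\le\kappa<1$. The critical rate is sharp up to absolute constants, and the last rate is sharp up to constants depending on $\kappa$. In particular,

$$\lim_{t\to\infty}\ \sup_L W_t(\kappa,L)=0\quad\Longleftrightarrow\quad\kappa\le1 .$$

## 4. ARBITRARY DICTIONARIES

We follow the usual route from a growth estimate and a decrease estimate to a rate [7, 14]. The new point is that both estimates hold in the $\ell^1$ norm, with constants that do not depend on the signal. The first is in the spirit of the Johnson bound of coding theory [15].

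Put $\bar M:=M/\lambda^2$. Given $\alpha$ and $\alpha'$, let $c_k$ be the point nearest to $0$ in the interval with endpoints $\alpha_k,\alpha'_k$. The **splitting** of $(\alpha,\alpha')$ is

$$\alpha=c+q,\qquad \alpha'=c+p .$$

A nonzero $p_k$ has the sign of $\alpha'_k$, a nonzero $q_k$ has the sign of $\alpha_k$, and $p_kq_k\le0$. Hence

$$\|\alpha'-\alpha\|_1=\|p\|_1+\|q\|_1,\qquad \|\alpha'\|_1-\|\alpha\|_1=\|p\|_1-\|q\|_1,$$

and $\langle\mathbf Dp,\mathbf Dq\rangle\le M\|p\|_1\|q\|_1$.

For a vector $\alpha$ we write

$$r:=y-\mathbf D\alpha,\quad \Delta:=F(\alpha)-\min F,\quad x:=\lambda\|\alpha-\alpha_\star\|_1,\quad m:=\lambda\|\alpha\|_1 .$$

Primes and stars mark the same quantities for $\alpha'$ and $\alpha_\star$.

**Lemma 1** *We have $\|\mathbf D(\alpha-\alpha_\star)\|^2\le2\Delta$. If $x\le1$, then*

$$2\Delta\ge(2-\bar M-\|r_\star\|^2)\,x^2. \tag{4}$$

*If $F(\alpha)\le1/2$, then $x\le1$ and*

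$$2\Delta\ge(1-\bar M+2m_\star)\,x^2,\qquad |m-m_\star|\le\sqrt{2\Delta}. \tag{5}$$

*Proof.* Split $\alpha_\star=c+q$, $\alpha=c+p$, and put $u=\mathbf Dp$, $v=\mathbf Dq$. By optimality, $\langle v,r_\star\rangle=\lambda\|q\|_1$ and $\beta:=\lambda\|p\|_1-\langle u,r_\star\rangle\ge0$. Expanding $F$ gives

$$2\Delta=\|u-v\|^2+2\beta,$$

which proves the first claim. Since $\langle u+v,r_\star\rangle=x-\beta$, we have

$$\|u+v\|^2\ge2x(x-\beta)-x^2\|r_\star\|^2 .$$

Also $4\langle u,v\rangle\le\bar Mx^2$. Therefore

$$2\Delta=\|u+v\|^2-4\langle u,v\rangle+2\beta\ge(2-\bar M-\|r_\star\|^2)x^2+2\beta(1-x),$$

and (4) follows.

If $F(\alpha)\le1/2$, then $x\le m+m_\star\le1$ and $\|r_\star\|^2\le1-2m_\star$. This gives the first part of (5). Finally, $m-m_\star=\beta+\langle u-v,r_\star\rangle$. With $h=\|u-v\|\le\sqrt{2\Delta}\le1$, we get $|m-m_\star|\le\Delta-h^2/2+h\le\sqrt{2\Delta}$. ∎

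**Lemma 2** *Let one sweep map $\alpha$ to $\alpha'$. Put $\Pi:=F(\alpha)-F(\alpha')$ and $X:=\lambda\|\alpha'-\alpha\|_1$. Then*

$$\Delta'\le\bar Mx'X, \tag{6}$$

$$\Delta'^2\le L\,\Pi\,(4\Delta'+\bar Mx'^2). \tag{7}$$

*If $F(\alpha)\le1/2$ and $\bar M\le1$, then also*

$$\Big(1-\bar M+\frac{m+m'}2\Big)X^2\le4\Pi. \tag{8}$$

*Proof.* Split $\alpha=c+q$, $\alpha'=c+p$. Put $\delta=p-q$, $u_l=\mathbf B_lp^l$, $v_l=\mathbf B_lq^l$ and $d_l=u_l-v_l$. The residual just after block $l$ is updated is $r_l=r-\sum_{j\le l}d_j$, and it satisfies $\mathbf B_l^Tr_l\in\lambda\,\partial\|\alpha'^l\|_1$. Hence

$$\langle u_l,r_l\rangle=\lambda\|p^l\|_1,\qquad \beta:=\lambda\|q\|_1-\sum_l\langle v_l,r_l\rangle\ge0 .$$

Adding the decreases of the $L$ updates gives $\Pi=\frac12\|\delta\|^2+\beta$.

Let $e=\alpha'-\alpha_\star$. We apply the subgradient inequality to the quadratic term at $\alpha'$, and to each $\lambda\|\cdot\|_1$ with the subgradient $\mathbf B_l^Tr_l$. This yields

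$$\Delta'\le\sum_l\langle\mathbf B_le^l,r_l-r'\rangle=\sum_j\langle H_j,d_j\rangle,\qquad H_j:=\sum_{l<j}\mathbf B_le^l .$$

Only pairs of distinct atoms occur on the right, so (6) follows.

The vectors $H_j$ and $\mathbf De-H_j$ use disjoint sets of atoms. Hence

$$\|H_j\|^2\le\|\mathbf De\|^2+\tfrac12\bar Mx'^2\le2\Delta'+\tfrac12\bar Mx'^2 .$$

Since $\sum_j\|d_j\|\le\sqrt L\|\delta\|\le\sqrt{2L\Pi}$, we obtain (7).

For (8), start from $X-\beta=\sum_l\langle u_l+v_l,r_l\rangle$ and put $\bar r=(r+r')/2$. We have $2(r_l-\bar r)=\sum_{j>l}d_j-\sum_{j\le l}d_j$. The terms $\langle u_l,u_j\rangle$ and $\langle v_l,v_j\rangle$ with $l\neq j$ cancel, leaving

$$\sum_l\langle u_l+v_l,r_l-\bar r\rangle=\sum_{l<j}\big(\langle v_l,u_j\rangle-\langle u_l,v_j\rangle\big)+\frac{\|q\|^2-\|p\|^2}2\le\frac{\bar MX^2}4+\frac{\|\delta\|^2}2 .$$

Consequently

$$X\le\Pi+\tfrac14\bar MX^2+\langle\mathbf D(p+q),\bar r\rangle .$$

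Now $|p_k+q_k|\le|\delta_k|$, so $\|\mathbf D(p+q)\|^2\le2\Pi+\bar MX^2$. Since $F(\alpha')\le F(\alpha)\le1/2$, we also have $\|\bar r\|^2\le1-m-m'$. Multiply the last display by $2X$ and use $2X\langle w,\bar r\rangle\le\|w\|^2+X^2\|\bar r\|^2$. This gives

$$2X^2\le2X\Pi+\tfrac12\bar MX^3+2\Pi+\bar MX^2+(1-m-m')X^2 .$$

As $X\le m+m'\le1$ and $\bar M\le1$, (8) follows. ∎

*Proof of Theorem 1 and Corollary 1.* Scale so that $\|y\|=1$. Then $\bar M=\kappa$, and all iterates satisfy $F\le1/2$.

Suppose first that $\kappa<1$. By (5), $x'^2\le2\Delta'/(1-\kappa)$. Inserting this in (7) gives $\Pi\ge(1-\kappa)\Delta'/(4L)$. Inserting it in the square of (6) and using (8) gives $\Pi\ge(1-\kappa)^2\Delta'/(8\kappa^2)$. So $\Delta\ge(1+\gamma)\Delta'$, which proves case 1.

For the other cases we use an elementary recursion. Suppose $0\le\Delta_t\le1$ and $\Delta_{t-1}-\Delta_t\ge a\Delta_t^{1+\vartheta}$ for all $t\geq1$, with $a,\vartheta\in(0,1]$. Since $(1+h)^{-\vartheta}\le1-\vartheta h/2$ on $[0,1]$, we get $\Delta_t^{-\vartheta}\ge\Delta_{t-1}^{-\vartheta}+a\vartheta/2$ whenever $\Delta_t>0$. Hence

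$$\Delta_t\le\Big(\frac2{a\vartheta t}\Big)^{1/\vartheta}. \tag{9}$$

For any $\kappa$, (7) gives $\Pi\ge\Delta'^2/((2+\kappa)L)$. With (9), this proves case 3.

Suppose now that $\kappa\le1$. We claim that every admissible vector satisfies

$$x^3\le16\Delta. \tag{10}$$

By (5), $x\le2m_\star+\sqrt{2\Delta}$. If $x\ge2\sqrt{2\Delta}$, then $2m_\star\ge x/2$, and (5) gives $x^3\le4\Delta$. Otherwise $x^3\le8(2\Delta)^{3/2}\le16\Delta$. This proves (10), and Corollary 1 follows from (5) and (10).

By (10), $4\Delta'+x'^2\le10\Delta'^{2/3}$. So (7) gives $\Pi\ge\Delta'^{4/3}/(10L)$, and (9) gives the first bound of case 2.

Next, (5) and (6) give

$$x'\le2m'+\sqrt{2x'X}\le2m'+x'/2+X,$$

so that $x'\le6(m+m')$. Assuming $\Delta'>0$, we obtain from (8), (6) and (10)

$$\Pi\ge\frac{x'X^2}{48}\ge\frac{\Delta'^2}{48x'}\ge\frac{\Delta'^{5/3}}{121}.$$

The second bound of case 2 now follows from (9). ∎

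When $y$ is close to a sparse signal, the residual is much smaller than $y$. The same lemmas then apply to small penalties, and condition (2) reappears.

**Theorem 3** *Suppose that $\kappa_\star:=M\|r_\star\|^2/\lambda^2<1$, and put $t_0:=\lceil6L\kappa/(1-\kappa_\star)^2\rceil$. Then (1) has a unique solution, and for admissible $\alpha_{(0)}$ and $t\ge t_0$,*

$$F(\alpha_{(t)})-\min F\le\frac{\lambda^2}{2M}\Big(1+\frac{1-\kappa_\star}{6L}\Big)^{-(t-t_0)} .$$

*Moreover, if $y=\mathbf D\alpha^\circ+w$ and $s:=\|\alpha^\circ\|_0$ satisfies (2), then*

$$\sqrt{\kappa_\star}\le\sqrt{\kappa_s}+\frac{\sqrt M\|w\|}\lambda,\qquad \kappa_s:=\frac{Ms}{1-M(s-1)}<1 .$$

*In particular, when $w=0$ the hypothesis $\kappa_\star<1$ holds for every $\lambda>0$.*

*Proof.* Scale so that $\lambda^2=M$, and put $\eta=1-\kappa_\star$. By (4), $2\Delta\ge\eta x^2$ when $x\le1$. By convexity of $F$, $2\Delta\ge\eta x$ when $x\ge1$. This proves uniqueness.

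The factor $4\Delta'+x'^2$ in (7) is at most $6\Delta'/\eta$ if $x'\le1$, and at most $12\Delta'^2/\eta^2$ otherwise. Hence

$$\Pi\ge\frac\eta{6L}\min\{\Delta',\eta/2\}.$$

Initially $\Delta\le\kappa/2$. So $\Delta\le\eta/2$ after $t_0$ sweeps, and each later sweep divides $\Delta$ by at least $1+\eta/(6L)$.

For the second part we use the certificate of Fuchs [4]. Let $S$ be the support of $\alpha^\circ$, let $G=\mathbf D_S^T\mathbf D_S$, and put $v=\mathbf D_SG^{-1}\operatorname{sign}\alpha^\circ_S$, with $v=0$ if $s=0$. The eigenvalues of $G$ are at least $1-M(s-1)$. So $\|v\|^2$ and $\|G^{-1}\operatorname{sign}\alpha_S^\circ\|_1$ are both at most $\kappa_s/M$. It follows that $\lambda v\in\mathcal K$.

Let $r^\circ$ be the projection of $\mathbf D\alpha^\circ$ onto $\mathcal K$. Then

$$0\le\langle\mathbf D\alpha^\circ,\lambda v-r^\circ\rangle\le\langle r^\circ,\lambda v-r^\circ\rangle ,$$

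so $\|r^\circ\|\le\lambda\|v\|$. Projections are nonexpansive, hence $\|r_\star\|\le\lambda\|v\|+\|w\|$. ∎

## 5. UNIONS OF BASES

### 5.1. Two bases

For $L=2$ the rate can be computed exactly.

**Theorem 4** *Let $L=2$, $\kappa<1$, and let $\alpha_{(0)}$ be admissible. Then the second block satisfies*

$$\|\alpha^2_{(t)}-\alpha^2_\star\|_1\le\Big(\frac\kappa{2-\kappa}\Big)^{2t}\|\alpha^2_{(0)}-\alpha^2_\star\|_1 .$$

*For no $\kappa\in(0,1)$ can the factor be lowered, even for Dirac–Walsh pairs with $\alpha_{(0)}=0$.*

*Proof.* Scale so that $\|y\|=1$. The set $\mathcal C=\{\xi:\min_{\alpha^1}F(\alpha^1,\xi)\le1/2\}$ is convex, and it contains the second block of every iterate and of $\alpha_\star$.

For $\xi\in\mathcal C$, let $A(\xi)$ and $\Psi(\xi)$ be the two blocks produced by a sweep. Let $s_1,s_2$ be the sizes of their supports, and put

$$\sigma=M\sqrt{s_1s_2},\qquad P=\mathbf B_1\operatorname{sign}A+\mathbf B_2\operatorname{sign}\Psi,\qquad r=y-\mathbf B_1A-\mathbf B_2\xi .$$

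The update rule and the coherence bound give

$$\langle P,r\rangle\ge\lambda(s_1+s_2)-\|\xi\|_1,\qquad \|P\|^2\le(1+\sigma)(s_1+s_2).$$

With $w=\lambda P/(1+\sigma)$ we obtain

$$1-2\lambda\|\xi\|_1\ge\|r\|^2\ge2\langle w,r\rangle-\|w\|^2\ge\frac{\lambda^2(s_1+s_2)}{1+\sigma}-2\lambda\|\xi\|_1 .$$

Since $s_1+s_2\ge2\sigma/M$, it follows that $2\sigma/(1+\sigma)\le\kappa$, that is, $\sigma\le\kappa/(2-\kappa)$.

Along a segment in $\mathcal C$, the maps $A$ and $\Psi$ are piecewise affine. Their derivatives satisfy almost everywhere

$$\|\dot\Psi\|_1\le Ms_2\|\dot A\|_1\le M^2s_1s_2\|\dot\xi\|_1 .$$

Since $\alpha^2_\star$ is a fixed point of $\Psi$, integration gives the bound.

For sharpness, let $N=4^j$ and $M=N^{-1/2}$. The normalized Walsh matrix has a $\sqrt N\times\sqrt N$ submatrix with all entries equal to $M$. Choose $s\le\sqrt N$ of the corresponding atoms in each basis, and let $h_1,h_2$ be their normalized sums. Then $\langle h_1,h_2\rangle=\sigma:=sM$. For $0<b\le1$, take

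$$\lambda=s^{-1/2},\qquad y=\frac{1+b}{1+\sigma}(h_1+h_2),\qquad\text{so that}\quad \frac{M\|y\|^2}{\lambda^2}=\frac{2\sigma(1+b)^2}{1+\sigma}.$$

Suppose one block represents $ah_l$, with $0\le a\le b$. In the update of the other block, the unchosen atoms receive entries of modulus at most $\sigma\lambda\,\big|\frac{1+b}{1+\sigma}-a\big|\le\lambda$. The new block therefore represents $(b-\sigma a)h_{3-l}$.

So each sweep multiplies the error by exactly $\sigma^2$. Taking $b$ small and $N$ large, we can bring $\sigma$ arbitrarily close to $\kappa/(2-\kappa)$. ∎

With $\sigma=1$, every pair of nonnegative coefficients with sum $b$ is a fixed point, hence a minimizer. So uniqueness fails with $\kappa=(1+b)^2$, and the range in Corollary 1 is optimal.

### 5.2. Reduction to small models

A **model** consists of unit vectors $h_1,\dots,h_\Lambda$ with $|\langle h_l,h_j\rangle|\le\sigma$ for $l\ne j$, where $\sigma>0$, together with a signal $y$ and an admissible starting point. Each vector is a block and the penalty is $1$.

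**Lemma 3** *Given a model, $L\ge\Lambda$ and an integer $s\ge1$, there is a union of $L$ orthonormal bases with coherence at most $\sigma/s$ for which relaxation with $\lambda=s^{-1/2}$ has errors $\mathcal E_t$ at least as large as in the model. The new starting point is admissible, and it is zero if that of the model is zero.*

*Proof.* Let $V$ be the span of $y$ and the $h_l$. For each $l$, choose vectors $f_{l,1},\dots,f_{l,s}$ in a new orthogonal summand with $\langle f_{l,i},f_{l,i'}\rangle=\delta_{ii'}-1/s$. Their sum is zero.

The vectors $g_{l,i}=h_l/\sqrt s+f_{l,i}$ are orthonormal for each $l$. For different $l$, their inner products have modulus at most $\sigma/s$. Replace the coefficient $a_l$ of $h_l$ by the coefficient $a_l/\sqrt s$ on every $g_{l,i}$. This preserves the residual and the value of $F$. It also commutes with the updates, because $\langle g_{l,i},v\rangle=\langle h_l,v\rangle/\sqrt s$ for $v\in V$.

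Embed everything in $\mathbb R^N$. Complete these systems, and $L-\Lambda$ empty ones, by independent uniformly random orthonormal bases of their orthogonal complements. Consider the inner product of an added atom with a fixed unit vector, or with an added atom of another basis. Its modulus exceeds $\tau$ with probability at most $2e^{-(N-s)\tau^2/2}$.

By a union bound, for large $N$ there is a completion with coherence at most $\sigma/s$ in which every added atom has projection onto $V$ of norm at most $\lambda/\|y\|$. All residuals of the model lie in $V$ and have norm at most $\|y\|$. So the added atoms are never selected. Finally, enlarging the dictionary can only lower $\min F$. ∎

It therefore suffices to find slow models with $\sigma\|y\|^2\le\kappa$. Taking $s$ large then gives the last assertion of Theorem 2.

In both models below, indices are read modulo $\Lambda$, the number $c_j:=\langle h_n,h_{n-j}\rangle$ does not depend on $n$, and $\langle h_n,y\rangle=1+b$ with $0<b\le1$. Any *nonnegative* sequence $(a_n)_{n>-\Lambda}$ satisfying

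$$\sum_{j=0}^{\Lambda-1}c_ja_{n-j}=b\qquad(n\ge1) \tag{11}$$

is then a run of the algorithm, with $a_n$ the output of the $n$-th update. The constant solution $\bar a$ is a minimizer. For nonnegative coefficients,

$$F-\min F=\tfrac12\|r-r_\star\|^2 . \tag{12}$$

### 5.3. Equal correlations

Let $\langle h_l,h_j\rangle=\sigma=1-\epsilon$ for $l\ne j$, with $1/4\le\sigma<1$ and $\Lambda\ge2$. This is the Gram matrix used by Sun and Ye [12]. Put $\eta=\epsilon/\Lambda$ and take $y$ in the span of the $h_l$. Then

$$\sigma\|y\|^2=\frac{(1+b)^2}{1+\eta/\sigma}\le\frac{(1+b)^2}{1+\eta}. \tag{13}$$

Start from zero. By (11), $a_1=b$ and $a_n=\epsilon a_{n-1}+\sigma a_{n-\Lambda}$ for $n\ge2$. So the sequence is nonnegative.

Let $z\ne1$ be a root of $z^\Lambda=\epsilon z^{\Lambda-1}+\sigma$. Necessarily $0<|z|\le1$. The quantity

$$\Phi_n:=a_n+\sigma\sum_{j=1}^{\Lambda-1}z^{j-\Lambda}a_{n-j}$$

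satisfies $\Phi_1=b$ and $\Phi_{n+1}=z\Phi_n$. The same expression vanishes on constant sequences, since $z\neq1$. If $e$ is the coefficient error after $t$ sweeps, then

$$b|z|^{t\Lambda-1}=|\Phi_{t\Lambda}|\le|z|^{1-\Lambda}\sqrt\Lambda\,\|e\| .$$

By (12), $F-\min F\ge\epsilon\|e\|^2/2$. Since $\|y\|^2\le16$, we get

$$\mathcal E_t\ge\frac{\eta b^2}{32}\,|z|^{4\Lambda t}. \tag{14}$$

We now locate a root when $\epsilon\le1/33$. Put $\epsilon'=\epsilon/\sigma\le1/32$ and $\zeta=e^{2\pi i/\Lambda}$. For $z=\zeta e^u$, the equation reads

$$e^{-\Lambda u}=1+\xi,\qquad \xi:=\epsilon'(1-\bar\zeta e^{-u}).$$

On the disc $|u|\le10\epsilon'/\Lambda^2$ we have $|e^{-u}-1|\le\Lambda^{-2}$. Hence $|\xi|\le7\epsilon'/\Lambda<1/8$ and $\operatorname{Re}\xi\le21\epsilon'/\Lambda^2$.

The map $u\mapsto-\Lambda^{-1}\log(1+\xi)$ therefore sends the disc into itself. By Brouwer's theorem it has a fixed point. This gives a root $z\neq1$ with

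$$|z|^{-2\Lambda}=|1+\xi|^2\le1+44\epsilon'/\Lambda^2\le e^{46\eta/\Lambda}.$$

Thus

$$\mathcal E_t\ge\frac{\eta b^2}{32}\,e^{-92\eta t/\Lambda}\qquad\text{whenever }0<\eta\le\frac1{33\Lambda}. \tag{15}$$

*Proof of Theorem 2, case 1.* If $1-\kappa\le1/200$, take

$$\eta=3(1-\kappa),\qquad b=\frac{1-\kappa}2,\qquad \Lambda=\min\Big\{L,\Big\lfloor\frac1{99(1-\kappa)}\Big\rfloor\Big\}.$$

Then (13) is at most $\kappa$, and $\eta/\Lambda$ is at most a constant times $\gamma$. So (15) gives the claim.

Otherwise $\gamma$ is bounded below by an absolute constant. Take $\Lambda=2$, $\sigma=1/4$ and $b=1/10$, so that $\sigma\|y\|^2<1/2$. Then use (14) with $z=-1/4$. ∎

*Proof of case 2 and of the bound on $W^0_t$ in case 3.* Take $\Lambda=\min\{L,\lfloor2\sqrt t\rfloor\}$ and $\eta=\Lambda/(132t)$. Then (15) gives $\mathcal E_t\ge cb^2\min\{L/t,t^{-1/2}\}$. By (13), we may choose $b=\eta/3$ when $\kappa=1$, and $b=\omega/8$ when $\kappa>1$. ∎

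This also proves the bound on $W_t$ in case 3 when $L\le3$.

### 5.4. Atoms on a cone

For larger $L$ we make the residual circle around $r_\star$ with almost no loss. The model is a conical version of the slow example with equally spaced lines for Kaczmarz's method [13]. The additional difficulty is to keep all coefficients nonnegative.

Let $\Lambda=L\ge4$, $\theta=2\pi/L$, $\sigma=1$, and $\mu,\nu>0$ with $\mu^2+\nu^2=1$. In $\mathbb R^3$, put

$$h_n=(\mu,\ \nu\cos n\theta,\ \nu\sin n\theta),\qquad y=\big((1+b)/\mu,\,0,\,0\big).$$

Then $c_j=\mu^2+\nu^2\cos j\theta$, $\bar a=b/(\mu^2L)$ and $r_\star=(1/\mu,0,0)$.

Let $w_n$ be the value of $r-r_\star$ after the $n$-th update of a nonnegative run. It is the projection of $w_{n-1}$ onto $h_n^\perp$. Since $\|h_n-h_{n-1}\|\le\nu\theta$,

$$\|w_n\|^2\ge(1-\nu^2\theta^2)\|w_{n-1}\|^2\qquad\text{whenever }w_{n-1}\perp h_{n-1}. \tag{16}$$

Put $\zeta=e^{i\theta}$ and $\tau=\nu^2(1-\cos\theta)$. Summing three geometric series shows that $\sum_{j=0}^{L-1}c_jz^{-j}=0$ for every nonreal root of

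$$(z-\zeta)(z-\bar\zeta)=\tau(1+z). \tag{17}$$

*Proof of the bound on $W_t$ in case 3.* Assume $\nu^2\le1/16$. The discriminant of (17) is $\tau^2-4\mu^2\sin^2\theta<0$. Let $z$ be the root in the upper half-plane. Then $|z|^2=1-\tau$ and

$$|z-\zeta|\le\frac{2\tau}{\sin\theta}=2\nu^2\tan\frac\pi L\le\frac1{2L}.$$

The sequence

$$a_n=\bar a\big(1+\tfrac12\operatorname{Re}z^{\,n+L-1}\big),\qquad n>-L,$$

is positive and satisfies (11), also for $n=0$. So it is a run with $w_0\perp h_0$. Its starting point is admissible by (12), because $\|w_0\|\le\bar aL/2\le b/\mu=\|y-r_\star\|$.

Project $w_0$ onto $(0,\cos\theta,\sin\theta)$ and use $|z^j-\zeta^j|\le j/(2L)$. This gives

$$\|w_0\|\ge\frac{\bar a\nu}2\sum_{j=0}^{L-1}\operatorname{Re}(z^j)\cos j\theta\ge\frac{\bar a\nu}2\Big(\frac L2-\frac L4\Big)\ge\frac{\nu b}8 .$$

By (12) and (16),

$$F(\alpha_{(t)})-\min F\ge\frac{\nu^2b^2}{128}\,e^{-80\nu^2t/L}.$$

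Take $b=\omega/8$ and $\nu^2=\min\{\omega/16,L/t\}$. Then $\|y\|^2\le1+\omega\le\min\{\kappa,2\}$, and the claim follows. ∎

*Proof of case 4.* For large $L$, put

$$\rho=\sqrt{5\cos^2(\pi/L)-1}-\cos(\pi/L),$$

and choose $\nu$ so that $\tau=1-\rho^2$. Then $z=\rho e^{i\pi/L}$ solves (17), and $\nu^2\to3/4$ as $L\to\infty$.

Solve (11) from zero and put $\delta_n=a_n-a_{n-L}$. Taking generating functions gives

$$\sum_{n\ge1}\delta_nu^{n-1}=b+\frac{b\tau\,u(1+u)}{(1-zu)(1-\bar zu)} .$$

So $\delta_1=b$, and for $n\ge2$,

$$\delta_n=b\tau(f_{n-1}+f_{n-2}),\qquad f_j:=\rho^{j-1}\frac{\sin(j\pi/L)}{\sin(\pi/L)} .$$

Thus $\delta_n\ge0$ for $1\le n\le L+1$, and $\delta_{n+L}=-\rho^L\delta_n$ for $n\ge2$. Since $\rho<1$, all the $a_n$ are nonnegative.

We have $\|w_1\|=b\nu/\mu$, so (12) and (16) give

$$\mathcal E_L\ge\frac{b^2\nu^2}{2(1+b)^2}\,(1-\theta^2)^{L^2}.$$

Fix $b\in(0,1]$ with $4(1+b)^2<\kappa$. Then $\|y\|^2\le\kappa$ for large $L$, and the right-hand side has a positive limit. ∎

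## 6. CONCLUSION

We have studied the speed of block relaxation in real dictionaries without assuming that the signal is sparse. The dependence on coherence suggested in [1] does hold, once $M$ is compared with $\lambda^2/\|y\|^2$. For $\lambda\ge\sqrt M\|y\|$ the solution is unique, and relaxation from an admissible point approaches it at a rate that does not depend on the size of the dictionary. For any smaller ratio $\lambda/(\sqrt M\|y\|)$, both properties can fail.

Some questions remain. For $1<\kappa\le4$, our proof that no rate is uniform in $L$ uses a nonzero starting point. From zero, we have only shown that a uniform rate cannot be faster than $t^{-1/2}$. We have not determined the best dependence on $\kappa$ above the transition, nor the best delay $t_0$ in Theorem 3.

The dictionaries of Lemma 3 have arbitrarily small coherence, but we do not claim that they satisfy $M=N^{-1/2}$. It would be interesting to know whether perfect incoherence improves the rates when $L$ is large, and whether the transition is at the same place for complex dictionaries.
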